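# Exact Fits without Disentanglement in Temporal Sparse Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal priors are the standard escape from the impossibility of unsupervised disentanglement. Their guarantees assume an injective generator, whereas trained models have spare latents and noisy decoders. We ask which videos the sparse prior of SlowVAE generates exactly once injectivity is dropped. First, five sufficiently slow latents generate the frame pairs of every smooth reversible diffusion on a closed manifold, whatever its dimension. Second, for bounded and possibly dependent factors with generalized Laplace transitions, an exact fit exists if and only if the prior is at least as sparse as the sparsest factor. The fit can then be chosen so that any fixed number of latents is nearly independent of the video. Third, if the data follow the unbounded SlowVAE model with shape in $[1,2)$, every exact fit recovers the shape, the rate and the factors, at any width and with any stochastic decoder. Identifiability therefore survives without injectivity in the ideal model, but is lost when its factors are confined to a box.

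## 1 Introduction

A generative model that reproduces the data is easily taken to have explained it. For independent frames this inference fails: any distribution is a function of independent Gaussian latents, in many incompatible ways (Hyvärinen and Pajunen, 1999; Locatello et al., 2019). Time is the accepted remedy. Klindt et al. (2021) found that objects in natural video change position and size by sparse steps, and built such steps into the prior of SlowVAE. They proved that an injective generator matching the law of frame pairs recovers the factors up to permutation and sign.

As they point out, practical models have more latents than the data have factors. This leads to our question: *which videos does the sparse prior generate exactly when the decoder is unrestricted, and what does such a fit reveal?* The argument for independent frames does not apply. One decoder must serve both frames, it sees one frame's latents at a time, and no nonconstant function of those latents is conserved. Nearly static latents readily give approximate fits. Identifiability concerns exact fits with a fixed prior, and these must satisfy infinitely many quadratic equations. Our key observation is that *slow sparse latents can be converted, without any error, into shared randomness, private randomness and a clock*.

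We make three contributions. We prove a temporal counterpart of the classical impossibility theorem, with five latents for any number of factors. We determine exactly when one sparse law can be generated from another on bounded factors, and show that the resulting fits can be completely entangled. Finally, for shapes in $[1,2)$, we remove every assumption on the learned decoder, width, shape and rate from the identifiability theorem of Klindt et al. (2021).

## 2 Related Work – Identifiability and Distributed Simulation

Identifiability from temporal or auxiliary structure is known for broad classes of priors (Hyvärinen and Morioka, 2017; Khemakhem et al., 2020; Lachapelle et al., 2022; Yao et al., 2022). These results compare injective generators. Extensions allow additive noise (Hälvä et al., 2021), an unknown dimension inside an invertible model (Sorrenson et al., 2020), or latents that can be recovered from a window of frames (Chen et al., 2024). General stochastic decoders can be treated with three views and injective conditional operators (Hu and Schennach, 2008). Closest to our positive result, Klindt et al. (2026) use a spectral argument to identify Gaussian factors up to rotation over unrestricted encoders. Our Theorem 3 needs two frames, allows every stochastic decoder, and identifies individual factors.

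Producing two correlated outputs from two noisy copies of a source is known as non-interactive simulation. Its classical obstructions are maximal correlation (Witsenhausen, 1975), the other singular values (Kang and Ulukus, 2011) and hypercontractivity (Kamath and Anantharam, 2016). We use the first two. The general positive results known to us concern finite output alphabets, and mostly approximate simulation (Ghazi et al., 2016; De et al., 2018; Heilman and Tarter, 2022; Wang, 2026). Li and El Gamal (2017) simulate continuous laws exactly, but from perfectly shared randomness. Our constructions simulate continuous laws exactly from finitely many noisy samples, with the same deterministic map on both sides. The removal of private randomness builds on the purification idea of Dvoretzky et al. (1951).

## 3 Theory

### 3.1 Generative Model

We write $(\mathbf z,\mathbf z')$ for the latents of two adjacent frames. The SlowVAE prior with width $n$, shape $\alpha$ and rate $\lambda$ is

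$$z_j\sim\mathcal N(0,1),\qquad z_j'=z_j+\xi_j,\qquad \xi_j\sim p_{\alpha,\lambda}(t)\propto e^{-\lambda|t|^\alpha},\qquad j=1,\dots,n, \tag{1}$$

with all $z_j$ and $\xi_j$ independent. A smaller $\alpha$ gives sparser steps, and a larger $\lambda$ gives slower latents.

The observed frames are $g^*(\mathbf y)$ and $g^*(\mathbf y')$, where $\mathbf y,\mathbf y'\in\mathcal Y$ are the true factors and $g^*$ is injective and Borel. An exact fit produces images in the range of $g^*$. We can therefore invert $g^*$ and let the model output factors.

A *decoder* is any Markov kernel $T(\cdot\mid\mathbf z)$ into $\mathcal Y$, applied independently to the two frames. It is *deterministic* if it is given by a Borel map. The model *fits exactly* if

$$E\big[T(\cdot\mid\mathbf z)\otimes T(\cdot\mid\mathbf z')\big]=\operatorname{Law}(\mathbf y,\mathbf y'). \tag{2}$$

### 3.2 Universality with Five Latents

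Let $\mathcal Y$ be a cube or a closed manifold of any dimension, or a finite set. We call the data *smooth two-view* if their density is

$$q(\mathbf y,\mathbf y')=E_\zeta\big[f_\zeta(\mathbf y)f_\zeta(\mathbf y')\big]. \tag{3}$$

Here the $f_\zeta$ are probability densities that are bounded away from zero and bounded in every $C^j$ norm, uniformly in $\zeta$. Two frames of a stationary reversible elliptic diffusion with smooth coefficients on a closed connected manifold have this form: take $\zeta$ to be the state halfway between them.

**Theorem 1.** *Let the data be smooth two-view and let $0<\alpha<2$. For every sufficiently large $\lambda$, a deterministic decoder on five latents fits exactly. Three latents suffice for a stochastic decoder.*

The proof is in Appendices A.1 and A.2. The data need not be sparse or have independent factors, and their dimension may far exceed five.

**Intuition** Two latents supply a label on which the frames agree, and this label accounts for a coarse version of $\zeta$. Occasional disagreements are cancelled by small negative weights, which the strictly positive densities can absorb. A third latent supplies infinitely many weak channels through its harmonics. The cusp of $p_{\alpha,\lambda}$ makes their strength decay only polynomially, so they can carry all the remaining detail of a smooth density. The last two latents produce noise that is exactly independent between frames.

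### 3.3 The Sparsity Threshold

We now give the data sparse transitions of their own. On $\mathcal Y=[0,1]^d$, consider

$$q(\mathbf y,\mathbf y')=G(\mathbf y,\mathbf y')\prod_{i=1}^d e^{-\lambda_i|y_i'-y_i|^{\alpha_i}},\qquad 0<\alpha_i\le2,\quad\lambda_i>0, \tag{4}$$

where $G$ is smooth and strictly positive on $\mathcal Y^2$. The factors may be dependent, nonstationary and irreversible.

**Theorem 2.** *Let the data have density (4) and let $0<\alpha<2$.*

*(i) If $\alpha>\min_i\alpha_i$, no model of shape $\alpha$ fits exactly, whatever its rate, width and decoder.*

*(ii) If $\alpha\le\min_i\alpha_i$, then for every $\varepsilon>0$ there is $\lambda_0$ with the following property. For all $\lambda\ge\lambda_0$, all $k$ and all sufficiently large $n$, a deterministic decoder fits exactly. It can be chosen so that, for every set $J$ of at most $k$ latents, the joint law of $(\mathbf z_J,\mathbf z_J')$ and $(\mathbf y,\mathbf y')$ is within total variation $\varepsilon$ of the product of their laws.*

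The proof is in Appendices A.3 and A.4. In case (ii) the likelihood is optimal, yet no latent has absolute Spearman correlation above $6\varepsilon$ with any factor.

**Intuition** A cusp of order $\alpha$ gives singular values of order $j^{-1-\alpha}$. Neither adding finitely many latents nor decoding can improve this exponent, which gives (i). Conversely, a cusp that is no sharper than that of the prior can be cut out of the data density with arbitrarily little mass. The decoder reproduces it by occasionally outputting a blurred, rescaled latent. The rest is treated much as in Theorem 1, with the label spread over many latents. The variance of the prior grows over time, so a wide decoder can also tell the two frames apart.

### 3.4 Identifiability without Injectivity

The restriction to bounded factors in Theorem 2 is essential.

**Theorem 3.** *Let $(\mathbf y,\mathbf y')$ follow (1) with width $d$, shape $1\le\alpha^*<2$ and rate $\lambda^*$. Suppose that a model with any shape $\alpha\in(0,2]$, rate $\lambda$, width $n$ and decoder $T$ fits exactly. Then $\alpha=\alpha^*$ and $\lambda=\lambda^*$. Moreover, there are distinct indices $j_1,\dots,j_d$ and fixed signs such that $T(\cdot\mid\mathbf z)$ is the point mass at $(\pm z_{j_1},\dots,\pm z_{j_d})$ for almost every $\mathbf z$.*

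The proof is in Appendix A.5.

**Intuition** The fits in Theorem 2 use latents that are much slower than the data. Such latents cannot reach the far Gaussian tail as often as the true factors do. Faster latents cannot supply enough correlation. At the correct rate there is no correlation to spare, and only copying a single latent preserves all of it.

### 3.5 Towards a Theory of Trained Models

Our results concern the exact law of pairs. We do not claim that training finds these decoders, or that they maximize a variational bound with a restricted encoder. The required rate is not explicit and may be very large, as may the width in Theorem 2. Some dependence of the rate on the data is unavoidable, since decoding cannot increase maximal correlation.

The deterministic decoders are only Borel, although the stochastic decoder of Theorem 1 is piecewise continuous. The private noise and the clock use the nonstationarity of (1). For $\alpha^*<1$, our proof of Theorem 3 gives $\alpha=\alpha^*$ and $\lambda\le\lambda^*$, and we leave recovery of the factors open. We also do not treat longer clips.

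## 4 Consequences for Data with Natural Transitions

**(1) The truncated model.** Condition both frames of the SlowVAE model on a box, however large. After rescaling, the law has the form (4). Entangled exact fits of the correct shape then exist, although Theorem 3 excludes them before truncation when $1\le\alpha^*<2$.

**(2) Laplace transitions.** A uniform first frame followed by Laplace steps that stay in range has the form (4) with all $\alpha_i=1$. This is the continuous analogue of the LAP benchmark of Klindt et al. (2021). Theorem 2(ii) applies to their choice $\alpha=1$.

**(3) Natural statistics.** Klindt et al. (2021) report shapes between $0.44$ and $0.69$, together with dependence between factors. For a law (4) with these shapes, no Laplace prior of finite width fits exactly. A prior with $\alpha\le0.44$ does, and it need not disentangle.

## 5 Conclusion

Without injectivity, an exact fit by a sparse temporal prior does not show that the data have sparse, independent or few factors. Within the family (4), it shows only that no factor is sparser than the prior. In the ideal unbounded model with shape in $[1,2)$, the tails rule out all other fits. On bounded data, a disentanglement guarantee must also use a restriction on the rate, the width, the decoder or the encoder.

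# Appendix

## A Formal Methods

| Term | Description |
|---|---|
| $K(a,b)$ | $E[a(\mathbf z)b(\mathbf z')]$, a bilinear form that is not symmetric |
| centered | having mean zero in both frames |
| $\sigma^2$ | $\operatorname{Var}\xi_j$, which tends to $0$ as $\lambda\to\infty$ |
| $\bar z$ | $N^{-1/2}(z_1+\dots+z_N)$, for a block of $N$ latents |

Until A.5 we assume $0<\alpha<2$. Separate constructions use disjoint latents. If $a$ is centered and $b$ uses other latents, then $K(a,b)=K(b,a)=0$. Identities between densities hold almost everywhere. We write $O_*(|\omega|^{-s})$ for a function whose $j$th derivative is $O(|\omega|^{-s-j})$ at infinity for every $j\ge0$. We use four classical facts.

**(F1)** The Fourier transform $\hat p_{\alpha,\lambda}$ is a multiple of a symmetric stable density. It is smooth and strictly positive, and

$$\hat p_{\alpha,\lambda}(\omega)=A_{\alpha,\lambda}|\omega|^{-1-\alpha}\big(1-\lambda B_\alpha|\omega|^{-\alpha}+O_*(|\omega|^{-2\alpha})\big),$$

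where $A_{\alpha,\lambda}>0$ and $B_\alpha$ is a positive multiple of $\sin\pi\alpha$ (Zolotarev, 1986, Ch. 2). For the derivative bounds, rotate the contour of $\int_0^\infty t^je^{i\omega t}e^{-\lambda t^\alpha}dt$ by $\pi/4$ and expand the second exponential.

**(F2)** The inverse Fourier transform of a smooth $O_*(|\omega|^{-s})$ function, $s>0$, is integrable and agrees with a Schwartz function outside any neighborhood of $0$. It is $O(|t|^{s-1})$ if $s<1$ and bounded if $s>1$ (Stein, 1993, Ch. VI). For $0<s<1$, the transform of $|\omega|^{-s}$ is a positive multiple of $|t|^{s-1}$.

**(F3)** Let $\mu$ be a finite nonatomic measure on a Borel set $D\subset\mathbb R^2$, and let $\varphi:D\to\mathbb R^m$ be integrable. For every $|u|\le1$ there is a $\pm1$-valued function with the same integral against $\varphi$ (Lyapunov, 1940). Applying this to $(1,\varphi)$ on the cells of ever finer partitions shows that $u$ is a weak\* limit of such functions. Repeated bisection gives increasing sets $C_t\subset D$, $0\le t\le1$, with $\int_{C_t}(1,\varphi)\,d\mu=t\int_D(1,\varphi)\,d\mu$.

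**(F4)** For $0<r\le1$, let $\|A\|_r^r$ be the sum of the $r$th powers of the singular values of $A$. This quantity is subadditive (McCarthy, 1967), and $\|BAC\|_r\le\|B\|\|A\|_r\|C\|$.

### A.1 Three Building Blocks

**Lemma 1 (channels).** *There is $C$ such that, for all large $\lambda$, there are centered continuous functions $e_1,e_2,\dots$ of one latent with $K(e_k,e_l)=\delta_{kl}$ and $\|e_l\|_\infty\le Cl^2$.*

*Proof.* Put $L=\lambda^{1/\alpha}$, $\kappa_j=\hat p_{\alpha,1}(j)\asymp j^{-1-\alpha}$ and $c_j(z)=\kappa_j^{-1/2}\cos(jLz)$ for $j\ge1$. Then

$$K(c_i,c_j)=\tfrac12(\kappa_j/\kappa_i)^{1/2}\big(e^{-(i-j)^2L^2/2}+e^{-(i+j)^2L^2/2}\big).$$

Since $\kappa_j/\kappa_i\le C(1+|i-j|)^3$, Schur's test shows that this matrix tends to $I/2$ in operator norm. For large $\lambda$, every finite sum $e=\sum x_jc_j$ therefore has $K(e,e)\ge|x|^2/4$.

Set $e_0=1$. Inductively, choose a nonzero $e_l\in\operatorname{span}(c_1,\dots,c_{2l+1})$ satisfying the $2l$ linear conditions $K(e_k,e_l)=K(e_l,e_k)=0$ for $0\le k<l$. Normalize it so that $K(e_l,e_l)=1$. Its coefficient vector has norm at most $2$, so $\|e_l\|_\infty\le2(\sum_{j\le2l+1}\kappa_j^{-1})^{1/2}\le Cl^2$. $\square$

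**Lemma 2 (shared label).** *Let $\pi$ be a finite, strictly positive probability vector and let $\eta>0$. For all large $\lambda$ and all $N\ge1$, there is a vector-valued function $h$ of $N+1$ latents with*

$$\textstyle\sum_ih_i=1,\qquad K(h_i,h_j)=\pi_i\delta_{ij},\qquad|h-a(\bar z)|\le\eta.$$

*The label $a$ is a periodic step function with values in the standard basis, and it does not depend on $N$.*

*Proof.* All estimates are uniform in $N$. Cut $\mathbb R/\mathbb Z$ into arcs of lengths $\pi_i$, and let $a(\bar z)$ indicate the arc containing $\sigma^{-1/2}\bar z$. This angle makes a symmetric step of variance $\sigma$. By Poisson summation, its initial density is $1+O(e^{-1/\sigma})$. A uniform start would make the two angles exchangeable. Hence $\Gamma=E[a(\bar z)a(\bar z')^\top]$ tends to $D=\operatorname{diag}\pi$, and its antisymmetric part $\operatorname{Anti}\Gamma$ is $O(e^{-1/\sigma})$.

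We first remove this part. On one more latent $z_0$, take the affine function $c$ of $\cos z_0$ with $Ec(z_0)=0$ and $Ec(z_0')=1$. Since $1-E\cos\xi\sim\sigma^2/2$, we have $\|c\|_\infty=O(\sigma^{-2})$. For an antisymmetric matrix $\Delta$, define

$$X^\top=\Gamma^{-1}\big(\Delta-\operatorname{diag}(\Delta\mathbf 1)\big),\qquad h^0=(I+c(z_0)X)\,a(\bar z).$$

As $X^\top\mathbf 1=0$, the entries of $h^0$ sum to one. Moreover,

$$S:=E[h^0(\mathbf z)h^0(\mathbf z')^\top]=\Gamma+\Gamma X^\top+K(c,c)X\Gamma X^\top.$$

This is symmetric exactly when $\Delta=-\operatorname{Anti}(\Gamma+K(c,c)X\Gamma X^\top)$. On the ball $\|\Delta\|\le e^{-1/(2\sigma)}$, the right side is continuous and $O(\sigma^{-4}e^{-1/\sigma})$. Brouwer's theorem gives a solution in that ball. For this solution, $h^0-a(\bar z)\to0$ uniformly and $S\to D$.

The vectors $S^{1/2}\mathbf 1$ and $D^{1/2}\mathbf 1$ have unit length, and their difference tends to zero. Choose an orthogonal $R\to I$ taking the first to the second. Then $M=D^{1/2}RS^{-1/2}$ satisfies $M\to I$, $M^\top\mathbf 1=\mathbf 1$ and $MSM^\top=D$. Take $h=Mh^0$. $\square$

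The form $K$ also has a negative direction. For $b(z)=2\cdot1_{\{z>s\}}/P(z'>s)-1$,

$$K(b,b)\le\frac{4P(z>s)}{P(z'>s)^2}-1.$$

This is negative for large $s$, because $P(z'>s)\ge\frac12P(\xi>s)$ and $\alpha<2$. Rescaling gives a bounded function $e_-$ with $K(e_-,e_-)=-1$.

**Lemma 3 (private noise).** *For all large $\lambda$ there is a Borel function $W$ of two latents such that $W(\mathbf z)$ and $W(\mathbf z')$ are independent and uniform on $[0,1]$.*

*Proof.* Let $\mu$ be the average of the laws of $\mathbf z$ and $\mathbf z'$, and put $Q(u)=K(u,u)$. The pair has a density with respect to $\mu\otimes\mu$. Thus $K$ is jointly continuous along bounded weak\* convergent sequences in $L^\infty(\mu)$.

Call a set *$k$-rich* if the bounded functions supported on it contain a $k$-dimensional subspace on which $Q$ is positive definite, and another on which $Q$ is negative definite. Call it *rich* if this holds for every $k$. The plane is rich, as the functions $e_l(z_1)$ and $e_l(z_1)e_-(z_2)$ show.

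*Step 1: every rich set $D$ splits into two rich sets.* The measurable subsets of $D$ form a complete metric space under $\mu(\cdot\,\triangle\,\cdot)$. The $k$-rich ones form an open family, by continuity of $K$.

This family is also dense. By (F3), for any $\eta\in(0,1)$ there are sets $C_j\subset D$ with $1_{C_j}\to\eta1_D$ weak\*. Then $K(u1_{C_j},v1_{C_j})\to\eta^2K(u,v)$ for $u,v$ supported on $D$. So $D$ has $k$-rich subsets of arbitrarily small measure, which can be added to any given set.

By Baire's theorem, some subset and its complement are both rich. Iterating, we find two disjoint rich subsets of $D$ of arbitrarily small measure.

*Step 2: a split with constraints.* Let $D$ be rich and let $\varphi$ be an integrable vector function. We construct $u:D\to\{\pm1\}$, extended by zero, such that $\int u\varphi\,d\mu=0$, $Q(u)=0$ and both sets $\{u=\pm1\}$ are rich.

Richness gives $u_+,u_-$ supported on $D$ with $|u_\pm|\le\frac12$, $\int u_\pm\varphi\,d\mu=0$ and $Q(u_-)<0<Q(u_+)$. Take disjoint rich sets $B_1,B_2\subset D$ of small measure. Reset both functions to $1$ on $B_1$ and to $-1$ on $B_2$.

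The linear constraints can be restored by a uniformly small correction on $D'=D\setminus(B_1\cup B_2)$. Indeed, we may assume that the components of $\varphi$ are linearly independent on $D$, and fix bounded dual functions before choosing $B_1,B_2$. Their restrictions to $D'$ remain nearly dual, and the error to be corrected tends to zero with $\mu(B_1\cup B_2)$. The signs of $Q(u_\pm)$ are preserved. By (F3) on $D'$, we may further make $u_\pm$ take only the values $\pm1$ on $D$.

Take the sets $C_t$ of (F3) for $(u_+-u_-)\varphi$, and put $u_t=u_-+1_{C_t}(u_+-u_-)$. Each $u_t$ satisfies the linear constraints and has the prescribed values on $B_1,B_2$. The continuous function $t\mapsto Q(u_t)$ changes sign, so it has a zero.

*Step 3: binary digits.* Suppose a finite partition into rich cells has weights $w$ with $K(1_D,1_E)=w(D)w(E)$ for all cells $D,E$. The trivial partition does. Split a cell $D$ by Step 2, with the constraints $K(u,1_E)=K(1_E,u)=0$ for all cells $E$. The halves have indicators $(1_D\pm u)/2$, so the property persists when each is given weight $w(D)/2$. Split all cells, generation by generation, and let the successive choices be the binary digits of $W$. $\square$

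Every decoder can be sampled as a Borel function of $\mathbf z$ and one uniform variable. By Lemma 3, *two extra latents turn any exact fit into a deterministic one*.

### A.2 Proof of Theorem 1

Let $f_\zeta\ge\delta>0$. Expand $f_\zeta=\sum_jt_j(\zeta)\phi_j$, where $|\phi_j|\le1$ and $\sup_\zeta|t_j|$ decays faster than every power of $j$. On a cube, use products of Chebyshev polynomials. On a manifold, use rescaled Laplace eigenfunctions. On a finite set, use indicators.

Partition the values of $\zeta$ into finitely many cells with probabilities $\pi_i>0$. Let $\bar f_i$ be the mean of $f_\zeta$ on cell $i$, and put $\tilde f_\zeta=f_\zeta-\bar f_{i(\zeta)}=\sum_j\tilde t_j\phi_j$. By making sufficiently many $t_j$ nearly constant on each cell, we can make $\sum_jj^3\|\tilde t_j\|_2$ as small as we wish.

Gram–Schmidt gives variables $o_l(\zeta)$, orthonormal apart from zeros, with $\tilde t_j\in\operatorname{span}(o_1,\dots,o_j)$. Put $b_l=E[o_l\tilde f_\zeta]$. Then $\int b_l=0$ and $\|b_l\|_\infty\le\sum_{j\ge l}\|\tilde t_j\|_2$. By Parseval's identity,

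$$q=\sum_i\pi_i\,\bar f_i\otimes\bar f_i+\sum_lb_l\otimes b_l. \tag{5}$$

Using Lemma 1, and Lemma 2 with $N=1$, define

$$T(\mathbf y\mid\mathbf z)=\sum_ih_i(z_1,z_2)\bar f_i(\mathbf y)+\sum_le_l(z_3)b_l(\mathbf y).$$

The second sum is bounded by $C\sum_jj^3\|\tilde t_j\|_2$. Choose the partition so that this is at most $\delta/2$. Then choose $\eta$ so that the first sum is at least $\delta/2$. For all large $\lambda$, the function $T(\cdot\mid\mathbf z)$ is a probability density, and the left side of (2) equals (5). Lemma 3 completes the proof. $\square$

### A.3 Proof of Theorem 2(ii)

We construct one decoder for each frame and then merge them. Call two positive kernels $U,V$ *comparable* if $C^{-1}U(\cdot\mid\mathbf z)\le V(\cdot\mid\mathbf z)\le CU(\cdot\mid\mathbf z)$ for some $C$ and all $\mathbf z$.

**Lemma 4 (clock).** *Fix a large $\lambda$ and $\eta>0$. For all large $N$ there is a function $\chi$ of $N+2$ latents with*

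$$E\chi(\mathbf z)=0,\qquad E\chi(\mathbf z')=1,\qquad K(\chi,\chi)=0,$$

*which is uniformly within $\eta$ of the indicator $\chi_0$ of $\{N^{-1}\sum_{j\le N}z_j^2>1+\sigma^2/2\}$.*

*Proof.* By the law of large numbers, $E\chi_0(\mathbf z)\to0$ and $E\chi_0(\mathbf z')\to1$. Let $\chi_1$ be the affine function of $\chi_0$ whose two means are exactly $0$ and $1$. Then $\chi_1-\chi_0\to0$ uniformly and $\kappa=K(\chi_1,\chi_1)\to0$. Add $|\kappa|^{1/2}e_1(z_{N+1})$ if $\kappa<0$, and $\kappa^{1/2}e_1(z_{N+1})e_-(z_{N+2})$ otherwise. $\square$

If $U,V$ are comparable decoders and $\eta$ is small, then $T=(1-\chi)U+\chi V$ is a decoder. Expanding the product gives

$$E[T(\cdot\mid\mathbf z)\otimes T(\cdot\mid\mathbf z')]=E[U(\cdot\mid\mathbf z)\otimes V(\cdot\mid\mathbf z')]. \tag{6}$$

For a function $m$ on $\mathcal Y^2$, define

$$[m]=\inf\Big\{\sum_lc_l^{1/8}:\ m=\sum_lc_l\,a_l\otimes b_l,\ \ c_l\ge0,\ \ |a_l|,|b_l|\le1\Big\}.$$

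This is subadditive. Call $m$ *regular* if $[m]<\infty$. Finite sums of products of bounded functions are regular. So are smooth functions, by Chebyshev expansion.

**Lemma 5 (regular densities).** *Let $m$ be a regular probability density with $1/M\le m\le M$. Let $m_\lambda$ have the same marginals, with $[m_\lambda-m]\to0$ as $\lambda\to\infty$. For every $\varepsilon>0$ there is $C$ such that, for all large $\lambda$ and all $N$, there are decoders on $N+2$ latents with densities $u,v\in[1/(4M^4),C]$ and*

$$E[u(\mathbf y\mid\mathbf z)v(\mathbf y'\mid\mathbf z')]=m_\lambda(\mathbf y,\mathbf y').$$

*Each is uniformly within $\varepsilon$ of a density that depends on $\mathbf z$ only through a label $a(\bar z)$ as in Lemma 2.*

*Proof.* Let $\mu,\mu'\in[1/M,M]$ be the marginal densities, and put $\delta=1/(2M^3)$. Define $m_1$ by

$$m=\big(1-(1-\delta)^2\big)\mu\otimes\mu'+(1-\delta)^2m_1.$$

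Then $m_1$ is a regular probability density with the same marginals.

Take a finite partition of $\mathcal Y$. Let $\mu_I$ be $\mu$ conditioned on the cell $I$, and put $\Pi b=\sum_I(\int_Ib)\mu_I$. Define $\mu'_J$ and $\Pi'$ in the same way. We have $\|\Pi b\|_\infty\le M^2\|b\|_\infty$, and $\Pi b$ is uniformly close to $b$ when $b/\mu$ is nearly constant on cells. Apply the latter to finitely many terms of an expansion of $m_1$, and the former to the tail. This shows that a suitable partition makes $[m_1-(\Pi\otimes\Pi')m_1]$ arbitrarily small.

Apply Lemma 2 to the nonzero weights $\pi_{IJ}=\int_{I\times J}m_1$, and set

$$u_0=\delta\mu+(1-\delta)\sum h_{IJ}\mu_I,\qquad v_0=\delta\mu'+(1-\delta)\sum h_{IJ}\mu_J'.$$

Both integrate to one. Replacing $h$ by $a(\bar z)$ changes them arbitrarily little and gives densities bounded below by $\delta/M=1/(2M^4)$. The residual

$$R=m_\lambda-E[u_0\otimes v_0]=m_\lambda-m+(1-\delta)^2\big(m_1-(\Pi\otimes\Pi')m_1\big)$$

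has zero marginals. For any prescribed $\eta>0$, we can arrange $[R]<\eta$ for all large $\lambda$.

Write $R=\sum c_la_l\otimes b_l$ with decreasing coefficients, so that $c_l\le(\eta/l)^8$. Subtract from each $a_l$ and $b_l$ its integral, which leaves the sum unchanged. On one more latent, put

$$u=u_0+\sum_l\sqrt{c_l}\,e_l\,a_l,\qquad v=v_0+\sum_l\sqrt{c_l}\,e_l\,b_l.$$

By Lemma 1, the added terms are uniformly $O(\eta^4)$ and contribute exactly $R$. $\square$

A *realization* of a function $m\ge0$ is a comparable pair of finite positive kernels $A,B$ such that $E[A(\cdot\mid\mathbf z)\otimes B(\cdot\mid\mathbf z')]$ has density $m$. Its *size* is the least upper bound on the total masses of $A$ and $B$ and on the densities of the two mean measures $EA(\cdot\mid\mathbf z)$ and $EB(\cdot\mid\mathbf z')$.

**Lemma 6 (cusps).** *Let $\alpha\le\alpha_i<2$, $\psi_i(t)=e^{-\lambda_i|t|^{\alpha_i}}$ and $\varepsilon>0$. There is a decomposition $\psi_i=s_i+\gamma_i$ on $[-1,1]$, independent of $\lambda$, with $s_i$ smooth and $0\le\gamma_i\le\varepsilon$. For all large $\lambda$, the function $\gamma_i(y'-y)$ on $[0,1]^2$ has a realization of size at most $\varepsilon$. Its mean densities converge uniformly as $\lambda\to\infty$.*

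*Proof.* For $0<\tau\le1$, let $p_\tau$ be the density of $\tau\lambda^{1/\alpha}\xi$, which does not depend on $\lambda$. Define $\nu_0$ by $\hat\nu_0=(\hat\psi_i/\hat p_\tau)^{1/2}$, so that $\nu_0*\nu_0*p_\tau=\psi_i$. We claim that $\nu_0=b\delta_0+f$, with $f$ integrable and bounded below near $0$.

If $\alpha_i>\alpha$, then (F1) gives $\hat\nu_0=c|\omega|^{-s}+O_*(|\omega|^{-s-\alpha})$, with $c>0$ and $s=(\alpha_i-\alpha)/2\in(0,1)$. By (F2), $b=0$ and $f$ is positive near $0$.

If $\alpha_i=\alpha$, then

$$\hat\nu_0=b\Big(1+\tfrac12B_\alpha(\tau^{-\alpha}-\lambda_i)|\omega|^{-\alpha}+O_*(|\omega|^{-2\alpha})\Big),\qquad b=c\,\tau^{(1+\alpha)/2},$$

with $c>0$ independent of $\tau$. For $\alpha<1$ and small $\tau$, the second coefficient is positive, so $f$ is positive near $0$. For $\alpha\ge1$, the function $\hat\nu_0-b$ is integrable (recall that $B_1=0$), so $f$ is bounded. This proves the claim.

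Fix $\tau$ so that $b$ and $b^2/\tau$ are as small as needed below. Let $f\ge-D$ near $0$. Put $\nu=b\delta_0+\beta\,(f+D)$, where $0\le\beta\le1$ is a smooth even bump equal to one near $0$. For a narrow bump, $\nu$ is a positive even measure whose mass is arbitrarily close to $b$. By (F2), $\nu_0-\nu$ is a Schwartz function. Hence so is

$$\psi_i-\nu*\nu*p_\tau=(\nu_0-\nu)*(\nu_0+\nu)*p_\tau.$$

Let $\gamma_i$ be the $2\pi$-periodization of $\nu*\nu*p_\tau$. The nonzero translates of $\psi_i$ have a smooth sum on $[-1,1]$, so $\psi_i-\gamma_i$ is smooth there. Also $0\le\gamma_i\le C\nu(\mathbb R)^2/\tau\le\varepsilon$.

Let $\theta(z)=\tau\lambda^{1/\alpha}z\bmod2\pi$. Its first-frame density $w$, relative to the uniform law, tends to $1$ uniformly. Let $B(\cdot\mid z)$ be $\sqrt{2\pi}$ times the translate of $\nu$ by $\theta(z)$ on the circle, restricted to $[0,1]$. Let $A=B/w(\theta(z))$. The weight $1/w$ makes the first angle exactly uniform, so $(A,B)$ realizes $\gamma_i(y'-y)$. Its size is $O(\nu(\mathbb R))$, and both mean densities converge to $\nu(\mathbb R)/\sqrt{2\pi}$. $\square$

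We now prove the theorem. The constants in $O(\cdot)$ below do not depend on $\varepsilon$, $\lambda$ or $N$.

*Step 1: the terms with cusps.* Apply Lemma 6 to each factor, taking $\gamma_i=0$ and $s_i=\psi_i$ if $\alpha_i=2$. For small $\varepsilon$, we have $e^{-\lambda_i}/2\le s_i\le1$. Expand

$$q=\sum_{S\subset\{1,\dots,d\}}q_S,\qquad q_S=G\prod_{i\in S}\gamma_i(y_i'-y_i)\prod_{i\notin S}s_i(y_i'-y_i).$$

After normalization, Lemma 5 realizes each $s_i$ with size $O(1)$, since its mean densities are the rescaled marginals of $s_i$. With tolerance $1$, the same lemma realizes $G$ by densities whose bounds do not depend on $\varepsilon$.

For $S\ne\emptyset$, take the tensor product of the one-dimensional realizations and multiply by the densities that realize $G$. This realizes $q_S$ by a pair $(A_S,B_S)$ of size $O(\varepsilon)$.

Put $\bar A_S=A_S-A_S(\mathcal Y\mid\mathbf z)\,d\mathbf y$ and $A_S^\circ=\bar A_S-E\bar A_S$. Define $B_S^\circ$ likewise, using the second-frame mean. These kernels have mass zero and mean zero in their respective frames. They differ from $A_S,B_S$ by densities bounded by $O(\varepsilon)$. The measure $E[A_S^\circ\otimes B_S^\circ]$ has density $q_S+F_S$, where

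$$F_S=-\int q_S\,d\mathbf y-\int q_S\,d\mathbf y'+\iint q_S-E\bar A_S\otimes E\bar B_S.$$

Thus $F_S$ is regular and uniformly $O(\varepsilon)$. Only its last term depends on $\lambda$, and both factors of that term converge uniformly.

*Step 2: the exact fit.* The function

$$m_\lambda=q-\sum_{S\neq\emptyset}(q_S+F_S)=q_\emptyset-\sum_{S\ne\emptyset}F_S$$

has the marginals of $q$. It converges in $[\cdot]$ to a regular density $m$ with those marginals. For small $\varepsilon$ we have $1/M\le m\le M$, with $M$ independent of $\varepsilon$. Take $u,v$ from Lemma 5 and set

$$U=u\,d\mathbf y+\sum_{S\ne\emptyset}A_S^\circ,\qquad V=v\,d\mathbf y+\sum_{S\ne\emptyset}B_S^\circ.$$

Both have mass one. The kernel $U$ is $\sum A_S$ plus a bounded density that is at least $1/(4M^4)-O(\varepsilon)$, and similarly for $V$. For small $\varepsilon$ they are therefore comparable decoders, uniformly in $N$. Cross terms vanish by independence, so $E[U\otimes V]$ has density $q$. Lemma 4, with $\eta\le\varepsilon$ small enough, and (6) give an exact fit $T$.

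To make it deterministic, use the sum modulo one of $k+1$ copies of the noise from Lemma 3, on disjoint pairs of latents.

*Step 3: near independence.* Fix $J$ with $|J|\le k$. One noise pair avoids $J$. Conditionally on all latents outside that pair, the output has law $T(\cdot\mid\mathbf z)\otimes T(\cdot\mid\mathbf z')$.

Uniformly in $\mathbf z$, the kernel $T$ is within total variation $O(\varepsilon)$ of a kernel that depends only on $\chi_0$ and on the label $a(\bar z)$ of $u,v$. Resample the latents in $J$ in both frames. This moves $\bar z$ and $\bar z'$ by $O(\sqrt{k/N})$ in $L^2$. Both have bounded densities and variances, so the labels change with probability $o(1)$ as $N\to\infty$. The same holds for the two values of $\chi_0$, by the law of large numbers.

Resampling therefore changes the conditional output law by $O(\varepsilon)+o(1)$ in expected total variation, uniformly in $J$. The resampled output is independent of the original $(\mathbf z_J,\mathbf z_J')$. Take $N$ large, rescale $\varepsilon$, and append unused latents to reach any larger width. $\square$

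### A.4 Proof of Theorem 2(i)

For one latent, let $\mathcal Kb=E[b(z')\mid z]$, as an operator between the $L^2$ spaces of the two frames.

*Step 1: $\|\mathcal K\|_r<\infty$ for $1/(1+\alpha)<r\le1$.* Write $p=p_{\alpha,\lambda}$, and let $\phi$ be the standard normal density. The operator $\mathcal K$ is unitarily equivalent to the integral operator on $L^2(\mathbb R)$ with kernel

$$\phi(z)^{1/2}\,p(z'-z)\,(\phi*p)(z')^{-1/2}.$$

On the block $[j,j+1]\times[l,l+1]$, we may multiply $p$ by a smooth cutoff supported within distance $2$ of $l-j$, and extend it with period $4$. The $m$th Fourier coefficient of the result is at most

$$C(1+|m|)^{-1-\alpha}e^{-\frac34\lambda|l-j|^\alpha}$$

in absolute value. This follows from (F1) if $|l-j|\le2$, and from three integrations by parts otherwise. Also $(\phi*p)(t)\ge ce^{-\lambda|t|^\alpha}$. By (F4), the block has $\|\cdot\|_r$ at most

$$C\exp\Big(-\tfrac18j^2+\tfrac12\lambda(|l|+1)^\alpha-\tfrac34\lambda|l-j|^\alpha\Big).$$

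Since $(|l|+1)^\alpha\le\frac54|l-j|^\alpha+C(1+|j|^\alpha)$ and $\alpha<2$, the $r$th powers of these bounds are summable.

*Step 2: transfer to the data.* Suppose that $\alpha_1<\alpha$ and that an exact fit exists. Discard all factors but the first, and put $r=1/(1+\alpha_1)$. The remaining density is $G_1(y,y')\psi_1(y'-y)$, with $G_1$ smooth and positive.

The decoder induces $L^2$ contractions $D_0,D_1$ in the two frames. By (2), the conditional expectation operator of the data is $D_0^*\mathcal K^{\otimes n}D_1$. It has finite $\|\cdot\|_r$, because $\|\mathcal K^{\otimes n}\|_r=\|\mathcal K\|_r^n$. The marginal densities of the data are bounded, so the integral operator with kernel $G_1(y,y')\psi_1(y'-y)$ on $L^2[0,1]$ also has finite $\|\cdot\|_r$.

*Step 3: a contradiction.* By (F4), this finiteness is preserved when the kernel is multiplied by a regular function. It therefore holds for

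$$1_{[1/4,3/4]}(y)\,(\beta\psi_1)(y'-y),$$

where $\beta$ is a smooth bump supported in $(-\frac14,\frac14)$ and equal to one near $0$. On $\mathbb R/\mathbb Z$, add the translate of this kernel by $\frac12$ in both variables. The sum is convolution by $\beta\psi_1$. Since $(1-\beta)\psi_1$ is a Schwartz function, (F1) shows that its eigenvalues have exact order $|m|^{-1-\alpha_1}$ for large $|m|$. Their $r$th powers are not summable. $\square$

### A.5 Proof of Theorem 3

It suffices to treat one factor $(y,y')$. The resulting indices are distinct because the factors are independent.

*Step 1: the tails force $\alpha=\alpha^*$ and $\lambda\le\lambda^*$.* Put $a_s(\mathbf z)=T((s,\infty)\mid\mathbf z)$, so that $Ea_s(\mathbf z)\le e^{-s^2/2}$. Fix a small $\eta>0$. On the ball of radius $(1-\eta)s$, the density of $\mathbf z'$ is at most $e^{(1-\eta)^2s^2/2}$ times that of $\mathbf z$. Thus

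$$P(y'>s)=Ea_s(\mathbf z')\le e^{-\eta s^2/2}+P(|\mathbf z|>\eta s)+P(|\boldsymbol\xi|>(1-2\eta)s).$$

The left side is at least $\exp(-(\lambda^*+o(1))s^{\alpha^*})$, so the first two terms on the right are negligible. We have $|\boldsymbol\xi|^\alpha\le\sum_j|\xi_j|^\alpha$, and this sum has a gamma law of rate $\lambda$. The last term is therefore at most $\exp(-(\lambda-o(1))(1-2\eta)^\alpha s^\alpha)$. Hence $\alpha\le\alpha^*$, and $\lambda\le\lambda^*$ in case of equality.

Next, $T((-\infty,0]\mid\cdot)$ has positive integral over some ball, so $P(y'\le0\mid\mathbf z)\ge ce^{-C|\mathbf z|^\alpha}$. For large $s$ we also have $P(|\mathbf z|>2s)\le P(y>s)/2$. As $y$ and $y'$ are independent given $\mathbf z$,

$$P(y'\le0\mid y>s)\ge c'e^{-C's^\alpha}. \tag{7}$$

Under the true law, the left side is at most $\exp(-(\lambda^*-o(1))s^{\alpha^*})$. So $\alpha\ge\alpha^*$. From now on, $\alpha=\alpha^*\in[1,2)$.

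*Step 2: the maximal correlation has a unique, monotone optimizer.* We use a Perron–Frobenius argument. By A.4, the operator $\mathcal M=\mathcal K\mathcal K^*$ on mean-zero functions is compact. Let $\rho^2$ be its top eigenvalue and $\mathcal E$ the corresponding eigenspace. The pair $(z,z')$ is dependent and has a positive density, so $0<\rho<1$.

Let $\mathcal C$ be the closed cone of nondecreasing mean-zero functions. The operator $\mathcal K$ is a convolution and preserves monotonicity. So does $\mathcal K^*$, because the log-concavity of $p$ gives a monotone likelihood ratio. Hence the projection $\lim_j(\mathcal M/\rho^2)^j$ onto $\mathcal E$ preserves $\mathcal C$. Since $\mathcal C-\mathcal C$ is dense and $\mathcal E$ has finite dimension, $\mathcal E\cap\mathcal C$ spans $\mathcal E$.

Every nonzero element of $\mathcal E\cap\mathcal C$ is the convolution of $p$ with a nonconstant nondecreasing function. It is thus locally absolutely continuous, with positive derivative almost everywhere.

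Let $f=f_1-f_2\in\mathcal E$, with $f_1,f_2\in\mathcal E\cap\mathcal C$. Let $\tilde f$ have mean zero and derivative $|f'|$. It is square integrable, because $|f'|\le f_1'+f_2'$. From $\tilde f\pm f\in\mathcal C$ we get $\mathcal M\tilde f\pm\rho^2f\in\mathcal C$, and therefore $\mathcal M\tilde f-\rho^2\tilde f\in\mathcal C$. This function is orthogonal to $\mathcal E$, which contains a strictly increasing function. By Chebyshev's covariance inequality, it vanishes.

Thus $\tilde f\pm f\in\mathcal E\cap\mathcal C$. The derivatives of these two functions have product zero, so one of the functions is zero. Every nonzero element of $\mathcal E$ is therefore strictly monotone. Two such functions cannot be orthogonal, so $\mathcal E$ is spanned by one strictly increasing $f$ of norm one. By symmetry, $f$ is odd. Its partner $h=\mathcal K^*f/\rho$ is odd and nondecreasing.

*Step 3: $\rho$ increases strictly with $\lambda$.* We use a single-crossing comparison, in the spirit of Lehmann (1988). Suppose $\lambda<\lambda^*$. Write $z'=z+t\xi^*$, with $t>1$ and $\xi^*\sim p_{\alpha,\lambda^*}$. Let $\Psi$ be the increasing map from the law of $z+\xi^*$ to that of $z'$.

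For each $b$, the half-planes $H_1=\{z+t\xi^*>b\}$ and $H_2=\{\Psi(z+\xi^*)>b\}$ have equal probability. Their boundaries cross at some $z=z_b$, and $1_{H_2}-1_{H_1}$ has the sign of $z-z_b$ wherever it is nonzero. Hence

$$E[f(z)(1_{H_2}-1_{H_1})]=E[(f(z)-f(z_b))(1_{H_2}-1_{H_1})]>0.$$

Integrating against $dh(b)$ gives $E[f(z)\,h(\Psi(z+\xi^*))]>\rho$. The maximal correlation $\rho^*$ at rate $\lambda^*$ thus exceeds $\rho$.

*Step 4: equality in tensorization.* Let $f^*,h^*$ be the functions of Step 2 at rate $\lambda^*$. Put $F=E[f^*(y)\mid\mathbf z]$ and $H=E[h^*(y')\mid\mathbf z']$. The singular values of $\mathcal K^{\otimes n}$ are products of those of $\mathcal K$. Its norm on mean-zero functions is therefore $\rho$, attained only on linear combinations of the one-latent optimizers. So

$$\rho^*=E[F(\mathbf z)H(\mathbf z')]\le\rho\,\|F\|_2\|H\|_2\le\rho.$$

By Steps 1 and 3, $\lambda=\lambda^*$ and equality holds throughout. Consequently, almost surely,

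$$\big(f(y),h(y')\big)=\sum_jc_j\big(f(z_j),h(z_j')\big),\qquad\sum_jc_j^2=1.$$

All pairs in this equation have the same law. Suppose $\max_j|c_j|<1$. Iterating the equation and applying Lindeberg's theorem shows that this law is Gaussian, as in Pólya (1923). Then $f$ is the identity, and

$$P(y'\le0\mid y>s)\le P(h(y')\le0\mid y>s)\le e^{-cs^2}.$$

This contradicts (7). Hence $f(y)=\pm f(z_j)$ for a single $j$. Since $f$ is odd and strictly increasing, $y=\pm z_j$. $\square$
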